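\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\varphi}
\newcommand{\nmax}[1]{\lVert #1\rVert_{\max}}
\newcommand{\none}[1]{\lVert #1\rVert_{1}}
\newcommand{\ntwo}[1]{\lVert #1\rVert_{2}}

\title{Almost-Linear Overparameterization Suffices for\\ Structured Strong Lottery Tickets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), pruning alone can turn a large random neural network into an approximation of any much smaller one.
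Da Cunha, d'Amore and Natale proved this for structured pruning of convolutional networks, through a long second-moment analysis of a multidimensional Random Subset-Sum Problem.
We replace that analysis with a short counting argument, based on the invariance of the sample under changes of sign.

The proof is self-contained and gives a stronger theorem.
For a kernel with $d$ spatial positions and $c$ filters, the overparameterization drops from $d^5c^5$ times a squared logarithm to $dc$ times a single logarithm.
The underlying subset-sum bound, $O(m\log(m/\eps))$ vectors for error $\eps$ in dimension $m$, is optimal up to a constant factor when $\eps\le 1/(2m)$.
\end{abstract}

\section{Introduction}

Neural networks usually have many more parameters than their task requires, and pruning is a standard way to remove the excess.
Frankle and Carbin \cite{FC19} observed that a random network tends to contain sparse subnetworks that train as well as the whole.
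Later experiments found subnetworks that are accurate before any training \cite{R20}.
The claim that such subnetworks exist is the \emph{Strong Lottery Ticket Hypothesis (SLTH)}.

Most proofs of the SLTH delete weights one at a time, leaving irregular patterns that hardware exploits poorly.
\emph{Structured pruning} deletes whole blocks, neurons or filters instead.
It is harder to analyse, and the reason is visible in the main tool of the area, a result on the \emph{Random Subset-Sum Problem (RSSP)} that we quote only for context.

\begin{theorem}[\cite{L98,Revisit23}]\label{thm:lueker}
There is a constant $C$ with the following property.
If $\eps\in(0,1/3)$ and at least $C\log(1/\eps)$ numbers are drawn independently and uniformly from $[-1,1]$, then, with probability at least $1-\eps$, every point of $[-1,1]$ is within $\eps$ of one of their subset sums.
\end{theorem}

Unstructured pruning can choose a separate subset for each target weight.
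Removing a filter affects many weights at once, so a single subset must approximate a whole vector.
Da Cunha, d'Amore and Natale \cite{CDN23} proved a suitable vector version of Theorem~\ref{thm:lueker} and derived a structured SLTH for Convolutional Neural Networks (CNNs).
Most of their effort goes into bounding the correlation between two overlapping subset sums.

\subsection*{Contributions}
We prove the main theorem of \cite{CDN23} without estimating any such correlation.
\begin{itemize}
\item We show by counting that, in a symmetric random sample, few vectors are far from every subset sum of their predecessors (Lemma~\ref{lem:count}).
\item We deduce that the subset sums of $O(m\log(m/\eps))$ randomly scaled normal vectors approximate the whole unit ball of $\R^m$ (Theorem~\ref{thm:mrss}).
For subsets of unrestricted size, this is the almost-linear dependence on the dimension conjectured in \cite{CDN23}.
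\item We obtain the structured SLTH for the same networks and the same pruning operations, with almost-linear overparameterization (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

\subsection{SLTH}
The first proof of the SLTH, for dense networks, is due to Malach et al.\ \cite{M20}.
Pensia et al.\ \cite{P20} brought in Theorem~\ref{thm:lueker} and reduced the width overhead to a logarithm.
Unstructured versions for CNNs appear in \cite{CNV22,B22}.
We control the error across layers in the way that is standard in these works.

\subsection{Structured pruning}
Practical methods are surveyed in \cite{H21}.
The pruning scheme we use, a block mask followed by the removal of filters, and its reduction to a subset-sum problem both come from \cite{CDN23}.
We know of no other proof of their theorem.
Ferr\'e et al.\ \cite{F26} recently showed that removing neurons alone from a two-layer network requires width $\Omega(1/\eps)$, even when the target is a single neuron.
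That bound does not apply once a block mask is allowed.

\subsection{RSSP}
The proofs of Theorem~\ref{thm:lueker} in \cite{L98,Revisit23} reveal the sample one element at a time and follow the set of approximated targets.
We follow the same set, but we do not estimate its growth at each step, since the direct estimate loses a factor exponential in the dimension \cite[Section~3.1]{Bec22}.
Multidimensional results have instead used the second moment method \cite{DF89,BDHT22,Bec22,CDN23} or Fourier analysis \cite{BDM23}.
For example, Becchetti et al.\ \cite{Bec22} approximate all of $[-1,1]^m$ with $O(m^3\log(1/\eps)\log(m/\eps))$ normal vectors.

The argument closest to ours comes from lattice cryptography.
Aggarwal and Regev \cite[Lemma~4.2]{AR13} use the pigeonhole principle to show that, in a sequence of discrete Gaussian vectors, few fail to be $\{-1,0,1\}$-combinations of their predecessors.
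They then use the overlap between a Gaussian and its translate to write each basis vector with coefficients in $\{-2,\dots,2\}$.
Our proof shares this outline.
However, pruning allows only the coefficients $0$ and $1$, and for these the deterministic pigeonhole statement is false.
Our new ingredient, Lemma~\ref{lem:count}, restores it on average over the signs of the sample.
Our last step, that the sum of two large sets contains a ball, is a classical argument going back to Steinhaus \cite{S20}.

\section{Preliminaries and contribution}

We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$.
Logarithms are natural.
The norms $\none{\cdot}$, $\ntwo{\cdot}$ and $\nmax{\cdot}$ of a tensor are those of the vector of its entries.
The ReLU $\relu(x)=\max\{x,0\}$ acts entrywise, and $X^\pm=\relu(\pm X)$.
A \emph{normal tensor} has independent standard normal entries.

A kernel $K\in\R^{\sqrt d\times\sqrt d\times c\times c'}$ has $c$ channels and $c'$ filters.
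It acts on $X\in\R^{D\times D\times c}$ by
\[
(K*X)_{r,s,u}=\sum_{a,b\in[\sqrt d]}\ \sum_{t\in[c]}K_{a,b,t,u}\,X_{r-a+1,\,s-b+1,\,t}
\qquad (r,s\in[D],\ u\in[c']),
\]
where entries of $X$ that are out of range equal zero.
The triangle inequality gives
\begin{equation}\label{eq:conv}
\nmax{K*X}\le\none{K}\,\nmax{X}.
\end{equation}

We prove the following strengthening of \cite[Theorem~3.1]{CDN23}.

\begin{theorem}[Structured SLTH]\label{thm:main}
Let $D,\ell,c_0\in\N$ and $\eps\in(0,1)$.
For each $i\in[\ell]$, let $d_i,c_i,n_i\in\N$, with $d_i$ a square, satisfy
\[
n_i\ge 2^{11}\,d_ic_i\log\frac{2d_ic_ic_{i-1}\ell}{\eps}.
\]
Let $\mathcal F$ consist of all maps
\[
f(X)=K^{(\ell)}*\relu\bigl(K^{(\ell-1)}*\cdots\relu(K^{(1)}*X)\bigr)
\]
with $K^{(i)}\in\R^{\sqrt{d_i}\times\sqrt{d_i}\times c_{i-1}\times c_i}$ and $\none{K^{(i)}}\le1$.
Consider the random network
\[
N_0(X)=L^{(2\ell)}*\relu\bigl(L^{(2\ell-1)}*\cdots\relu(L^{(1)}*X)\bigr),
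\]
whose kernels are independent normal tensors, $L^{(2i-1)}$ of shape $1\times1\times c_{i-1}\times2n_ic_{i-1}$ and $L^{(2i)}$ of shape $\sqrt{d_i}\times\sqrt{d_i}\times2n_ic_{i-1}\times c_i$.
With probability at least $1-\eps$, for every $f\in\mathcal F$ one can prune contiguous blocks of parameters and remove entire filters from $N_0$ to obtain a network $g$ with
\[
\sup_{X\in[-1,1]^{D\times D\times c_0}}\nmax{f(X)-g(X)}\le\eps .
\]
\end{theorem}

Only the odd layers are pruned.
Removing a filter means setting it to zero, after which the matching channel of the next kernel can be dropped as well.
The blocks pruned from $L^{(2i-1)}$ do not depend on $f$: they are given by the $2n_i$-channel-blocked mask.

\begin{definition}[Channel-blocked mask \cite{CDN23}]
Applied to a kernel of shape $1\times1\times c\times nc$, the \emph{$n$-channel-blocked mask} keeps the entry $(1,1,t,k)$ if $\lceil k/n\rceil=t$ and sets it to zero otherwise.
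\end{definition}

After masking, each hidden channel contributes a normal vector multiplied by a single random weight.

\begin{definition}[Scaled normal vector]\label{def:scaled}
A \emph{scaled normal vector} in $\R^m$ is a product $RG$, where $G\sim\mathcal N(0,I_m)$ and $R$ is an independent real random variable with $\Pr[1\le R\le2]\ge1/8$.
\end{definition}

A standard normal $R$ qualifies, since then $\Pr[1\le R\le 2]>0.135$.
This case gives the \emph{normally-scaled normal} (NSN) vectors of \cite{CDN23}.
Our Multidimensional Random Subset Sum (MRSS) result is as follows.

\begin{theorem}[MRSS for scaled normal vectors]\label{thm:mrss}
Let $m,n\in\N$ and $\eps,\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:n}
n\ge128\,m\log\frac{512\,m}{\eps}+256\log\frac2\delta .
\end{equation}
Let $(R_i,G_i)$, $i\in[2n]$, be independent copies of a pair $(R,G)$ as in Definition~\ref{def:scaled}.
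With probability at least $1-\delta$, for every $z\in\R^m$ with $\ntwo z\le1$ there is a set $S\subseteq\{i\in[2n]:R_i>0\}$ such that
\[
\Bigl\lVert z-\sum_{i\in S}R_iG_i\Bigr\rVert_{\max}\le\eps .
\]
\end{theorem}

The unit ball contains a cube of side $2/\sqrt m$, so covering it with $4^n$ cubes of side $2\eps$ requires $4^n\ge(\eps\sqrt m)^{-m}$.
Hence the first term of \eqref{eq:n} is optimal up to a constant factor when $\eps\le1/(2m)$.

\subsection{Comparison with the original theorem}\label{sec:comparison}
\begin{itemize}
\item \emph{Hypothesis.}
Put $x_i=d_ic_ic_{i-1}\ell/\eps$.
The theorem in \cite{CDN23} assumes $n_i\ge Cd_i^5c_i^5\log^2x_i$ for a universal constant $C$, and is vacuous for $\eps\ge1$.
With $C=3\cdot2^{11}$ this implies our hypothesis, because $\log(2x)\le3\log^2x$ for $x\ge2$.
For $\eps<1$, the only case with $x_i<2$ is a target with a single weight and $\eps>1/2$.
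There the original statement must be read with the factor $2$ that its proof places inside the logarithm (Appendix~\ref{app:corner}), and it then follows from ours as well.
\item \emph{Conclusion.}
The statement in \cite{CDN23} lets $g$ depend on the input $X$.
Here, as in their proof, one $g$ serves all inputs.
Their MRSS theorem for subsets of a prescribed size is not needed, but we recover it in Appendix~\ref{app:size}.
\item \emph{Proof.}
We dispense with the second moment of the number of solutions, the chi-squared and hypergeometric tail bounds, the radially monotone functions, and the amplification over a net of targets.
What remains is counting, the Cauchy--Schwarz and Markov inequalities, and a comparison of two normal densities.
\end{itemize}

\section{Analysis}

We prove Theorem~\ref{thm:mrss} in Section~\ref{sec:mrss} and deduce Theorem~\ref{thm:main} in Section~\ref{sec:slth}.
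Nothing here relies on the appendix.

\subsection{Multidimensional Random Subset Sum for scaled normal vectors}\label{sec:mrss}

The plan is to first approximate a \emph{random} target with the same law as the sample.
Each new vector then acts as a test of the earlier ones, and we show that few tests fail.
Finally, we write an arbitrary target as the sum of two typical ones.

Fix $\eta>0$.
For a sequence $y=(y_1,\dots,y_n)$ in $\R^m$ and $I\subseteq[n]$, let $s_I(y)=\sum_{i\in I}y_i$.
For $0\le t\le n$, the set of points approximated by the first $t$ vectors is
\[
A_t(y)=\bigl\{w\in\R^m:\ \nmax{w-s_I(y)}\le\eta\text{ for some }I\subseteq[t]\bigr\}.
\]
We write $\overline A$ for the complement of $A$, and $y_{ij}$ for the $j$-th coordinate of $y_i$.

\begin{definition}[Miss]
An index $t\in[n]$ is a \emph{miss} of $y$ if $-y_t\notin A_{t-1}(y)$.
Equivalently, $\nmax{s_T(y)}>\eta$ for every set $T$ whose largest element is $t$.
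The set of misses is denoted by $M(y)$.
\end{definition}

In the next two lemmas, $Y=(Y_1,\dots,Y_n)$ consists of independent vectors with a common law $\mu$ that is \emph{symmetric}, meaning that $-Y_i$ also has law $\mu$.

\begin{lemma}[Misses are rare]\label{lem:count}
\[
\E\,2^{|M(Y)|}\le\E\prod_{j=1}^m\Bigl(1+\frac1\eta\sum_{i=1}^n|Y_{ij}|\Bigr).
\]
\end{lemma}

\begin{proof}
Call $I\subseteq[n]$ a \emph{leader} of $y$ if $\nmax{s_J(y)-s_I(y)}>\eta$ for every $J\ne I$ such that $\max(I\triangle J)\in I$.
(These are the sets $J$ that precede $I$ when subsets are read as binary numbers.)
For two distinct leaders $I$ and $J$, the index $\max(I\triangle J)$ belongs to one of them, so their sums are more than $\eta$ apart.
All subset sums lie in a box whose $j$-th side has length $\sum_i|y_{ij}|$.
Cover this box with a grid of cubes of side $\eta$.
Each cube contains the sum of at most one leader, so
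\begin{equation}\label{eq:leaders}
\#\{\text{leaders of }y\}\le\prod_{j=1}^m\Bigl(1+\frac1\eta\sum_{i=1}^n|y_{ij}|\Bigr).
\end{equation}

Now fix $I$, and let $y^I$ be obtained from $y$ by negating $y_i$ for each $i\in I$.
Then
\[
s_J(y)-s_I(y)=s_{I\triangle J}(y^I).
\]
Substituting $T=I\triangle J$, we see that $I$ is a leader of $y$ if and only if $\nmax{s_T(y^I)}>\eta$ for every nonempty $T$ with $\max T\in I$.
This says exactly that $I\subseteq M(y^I)$.
By symmetry and independence, $Y^I$ has the same law as $Y$.
Therefore
\[
\E\,2^{|M(Y)|}
=\sum_{I\subseteq[n]}\Pr[I\subseteq M(Y)]
=\sum_{I\subseteq[n]}\Pr[I\subseteq M(Y^I)]
=\E\,\#\{\text{leaders of }Y\},
\]
and \eqref{eq:leaders} completes the proof.
\end{proof}

If a set of large measure were still not approximated at the end, every step would have had a good chance of being a miss.
The next lemma makes this precise.

\begin{lemma}[Approximating a random target]\label{lem:random}
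For every $q>0$,
\[
\Pr\Bigl[\mu\bigl(\overline{A_n(Y)}\bigr)\ge q\Bigr]\le e^{-qn/4}\,\bigl(\E\,2^{|M(Y)|}\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $q_t=\mu(\overline{A_t(Y)})$, so that $q_0\ge q_1\ge\dots\ge q_n$, and let $\xi_t$ be the indicator that $t$ is a miss.
Since $-Y_t$ has law $\mu$ and is independent of the earlier vectors,
\[
\E\bigl[2^{-\xi_t}\bigm|Y_1,\dots,Y_{t-1}\bigr]=1-q_{t-1}/2\le e^{-q_{t-1}/2}.
\]
Applying this for $t=n,\dots,1$ in turn gives $\E\prod_{t=1}^n\bigl(2^{-\xi_t}e^{q_{t-1}/2}\bigr)\le1$, and hence $\E\bigl[2^{-|M(Y)|}e^{nq_n/2}\bigr]\le1$.
By the Cauchy--Schwarz inequality,
\[
\bigl(\E\,e^{nq_n/4}\bigr)^2\le\E\,2^{|M(Y)|}\cdot\E\bigl[2^{-|M(Y)|}e^{nq_n/2}\bigr]\le\E\,2^{|M(Y)|}.
\]
Markov's inequality for $e^{nq_n/4}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrss}]
Let $Y_i=R_iG_i$ if $1\le R_i\le2$, and $Y_i=0$ otherwise.
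These vectors are independent and have a common symmetric law $\mu$.
Zero terms can be dropped from a sum, so it suffices to approximate each target by a subset sum of $Y_1,\dots,Y_{2n}$.
Take $\eta=\eps/2$ and set
\[
A=A_n(Y_1,\dots,Y_n),\qquad B=A_n(Y_{n+1},\dots,Y_{2n}).
\]
The two halves use disjoint indices, so every point of $A+B$ is within $\eps$ of such a sum.

\emph{Both sets are large.}
We have $|Y_{ij}|\le2|G_{ij}|$, where the $G_{ij}$ are independent and $\E|G_{ij}|\le1$.
The bound in Lemma~\ref{lem:count} is therefore at most $(1+4n/\eps)^m$.
Moreover,
\[
1+\frac{4n}\eps\le\frac{512m}\eps\Bigl(1+\frac n{128m}\Bigr)\le\frac{512m}{\eps}\,e^{n/(128m)}.
\]
By Lemma~\ref{lem:random} and \eqref{eq:n},
\[
\Pr\bigl[\mu(\overline A)\ge\tfrac1{32}\bigr]
\le e^{-n/128}\Bigl(1+\frac{4n}\eps\Bigr)^{m/2}
\le e^{-n/256}\Bigl(\frac{512m}\eps\Bigr)^{m/2}\le\frac\delta2 .
\]
The same holds for $B$.
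So, with probability at least $1-\delta$, both $\mu(\overline A)$ and $\mu(\overline B)$ are less than $1/32$.
Fix a sample for which this happens.

\emph{Their sum contains the unit ball.}
Let $W$ have the law of $RG$ conditioned on $1\le R\le2$.
This law is at most $8\mu$, so $\Pr[W\notin A]<1/4$ and $\Pr[W\notin B]<1/4$.
Take any $z$ with $\ntwo z\le1$.
Given $R=r\in[1,2]$, the vectors $W$ and $z-W$ have laws $\mathcal N(0,r^2I_m)$ and $\mathcal N(z,r^2I_m)$.
The first density exceeds the second exactly on $\{w:\langle w,z\rangle<\ntwo z^2/2\}$.
Hence, with $\Phi$ the standard normal distribution function, the total variation distance between the two laws is
\[
\Phi\Bigl(\frac{\ntwo z}{2r}\Bigr)-\Phi\Bigl(-\frac{\ntwo z}{2r}\Bigr)\le\frac1{\sqrt{2\pi}}<\frac12 .
\]
Averaging over $r$ gives $\Pr[z-W\notin B]\le\Pr[W\notin B]+1/2<3/4$.
Thus, with positive probability, $W\in A$ and $z-W\in B$.
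It follows that $z\in A+B$.
\end{proof}

\subsection{Proving the SLTH for structured pruning}\label{sec:slth}

As in \cite{CDN23}, two random layers simulate one target layer, and we then add up the errors.

\subsubsection*{Approximating one convolution}

\begin{lemma}[One layer]\label{lem:layer}
Let $0<\theta\le1/2$ and $n\ge2^{11}dc_1\log(dc_0c_1/\theta)$.
Let $V$ and $U$ be independent normal tensors of shapes $1\times1\times c_0\times2nc_0$ and $\sqrt d\times\sqrt d\times2nc_0\times c_1$.
With probability at least $1-\theta$, the following holds for every $K\in\R^{\sqrt d\times\sqrt d\times c_0\times c_1}$ with $\none K\le1$.
By applying the $2n$-channel-blocked mask to $V$ and removing filters, one can obtain a kernel $\widetilde V$ such that
\[
\nmax{K*X-U*\relu(\widetilde V*X)}\le\theta\,\nmax X\qquad\text{for all }X\in\R^{D\times D\times c_0}.
\]
\end{lemma}

\begin{proof}
Write $X_t=X_{:,:,t}$, $K_t=K_{:,:,t,:}$ and $U_k=U_{:,:,k,:}$, so that $K*X=\sum_tK_t*(X_t^+-X_t^-)$.
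The mask splits the filters of $V$ into $c_0$ blocks of size $2n$.
A filter $k$ in block $t$ keeps only the weight $v_k=V_{1,1,t,k}$, and it contributes to the output
\begin{equation}\label{eq:unit}
U_k*\relu(v_kX_t)=
\begin{cases}
\phantom{-}(v_kU_k)*X_t^+&\text{if }v_k>0,\\
-(v_kU_k)*X_t^-&\text{if }v_k<0.
\end{cases}
\end{equation}

In each block, apply Theorem~\ref{thm:mrss} once to the pairs $(v_k,U_k)$ and once to the pairs $(-v_k,-U_k)$, with dimension $dc_1$, error $\theta/(dc_0)$ and failure probability $\theta/(2c_0)$.
To check \eqref{eq:n}, put $\Lambda=dc_0c_1/\theta$ and note that $\Lambda\ge2d\ge2$.
The right-hand side of \eqref{eq:n} is then at most
\[
128\,dc_1\log(512d\Lambda)+256\log(4\Lambda)\le(128\cdot10+256\cdot3)\,dc_1\log\Lambda\le n .
\]
With probability at least $1-\theta$, all $2c_0$ applications succeed.

Assume they do, and take any $K$ with $\none K\le1$.
Since $\ntwo{K_t}\le1$, block $t$ contains a set of filters with $v_k>0$ and a set of filters with $v_k<0$ whose respective sums $P_t$ and $Q_t$ of the tensors $v_kU_k$ satisfy
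\[
\nmax{K_t-P_t}\le\frac\theta{dc_0},\qquad\nmax{K_t-Q_t}\le\frac\theta{dc_0}.
\]
Remove all other filters.
By \eqref{eq:unit},
\[
K*X-U*\relu(\widetilde V*X)=\sum_{t=1}^{c_0}\bigl((K_t-P_t)*X_t^+-(K_t-Q_t)*X_t^-\bigr).
\]
Each entry on the right is a sum of $dc_0$ terms $\alpha x^+-\beta x^-$ with $|\alpha|,|\beta|\le\theta/(dc_0)$ and $|x|\le\nmax X$.
As $x^++x^-=|x|$, the entry is at most $\theta\nmax X$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:layer} with $\theta=\eps/(2\ell)$ to each pair $(L^{(2i-1)},L^{(2i)})$.
Its hypothesis is exactly the assumed bound on $n_i$.
With probability at least $1-\ell\theta\ge1-\eps$, its conclusion holds for all $i\in[\ell]$.

On this event, take any $f\in\mathcal F$.
Let $\widetilde L^{(2i-1)}$ be the pruned kernel that the lemma provides for $K^{(i)}$, and let $g$ be the resulting network.
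For an input with $\nmax X\le1$, set $X^{(0)}=\widetilde X^{(0)}=X$ and
\[
X^{(i)}=\relu\bigl(K^{(i)}*X^{(i-1)}\bigr),\qquad
\widetilde X^{(i)}=\relu\bigl(L^{(2i)}*\relu(\widetilde L^{(2i-1)}*\widetilde X^{(i-1)})\bigr),
\]
omitting the outer $\relu$ when $i=\ell$.
Then $X^{(\ell)}=f(X)$ and $\widetilde X^{(\ell)}=g(X)$, and \eqref{eq:conv} gives $\nmax{X^{(i)}}\le1$ for all $i$.
Let $a_i=\nmax{X^{(i)}-\widetilde X^{(i)}}$.
Since $\relu$ is $1$-Lipschitz, Lemma~\ref{lem:layer} and \eqref{eq:conv} yield
\[
a_i\le\nmax{K^{(i)}*(X^{(i-1)}-\widetilde X^{(i-1)})}+\theta\,\nmax{\widetilde X^{(i-1)}}\le a_{i-1}+\theta(1+a_{i-1}).
\]
As $a_0=0$, we conclude that $1+a_\ell\le(1+\theta)^\ell\le e^{\eps/2}\le1+\eps$.
\end{proof}

\section{Limitations and future work}

The proof shows that good subnetworks exist, but gives no efficient way to find them.
It also keeps the architectural assumptions of \cite{CDN23}: ReLU activations, twice the depth of the target, and $1\times1$ kernels in the odd layers.

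Our optimality claim concerns Theorem~\ref{thm:mrss} only.
A different structured pruning scheme might need less width than Theorem~\ref{thm:main}, and we have not optimised the constants.

Finally, Lemmas~\ref{lem:count} and~\ref{lem:random} hold for every symmetric law.
Beyond symmetry, the normality of $G$ serves only to bound the box that contains the subset sums and to compare $W$ with $z-W$.
These are the two estimates to redo for other weight distributions.

\appendix
\section{Supporting results}

\subsection{Subsets of prescribed size}\label{app:size}

Theorem~3.4 of \cite{CDN23} takes $n\ge Cm^4\log(m/\eps)$ NSN vectors in $\R^m$ and $k=n/(6\sqrt m)$.
It states that, with constant probability, a given target with $\none z\le\sqrt k$ is within $\eps$ of a sum of exactly $k$ of them.
Since $n\ge2k$ and $\ntwo z\le\none z$, it is contained in the next statement.

\begin{corollary}[of Theorem~\ref{thm:mrss}]
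There is a universal constant $C$ such that the following holds for $\eps\in(0,1/4)$ and integers $k\ge Cm^{7/2}\log(m/\eps)$.
If $X_1,\dots,X_{2k}$ are independent NSN vectors in $\R^m$, then, with probability at least $1/2$, every $z$ with $\ntwo z\le\sqrt k$ is within $\eps$, in the maximum norm, of a sum of exactly $k$ of them.
\end{corollary}

\begin{proof}
Let $H=X_1+\dots+X_k$ and $\Delta_i=X_{k+i}-X_i$ for $i\in[k]$.
For every $S\subseteq[k]$, the vector $H+\sum_{i\in S}\Delta_i$ is a sum of exactly $k$ of the $X_i$.
The $\Delta_i$ are independent and distributed as $RG$, where $R$ is the length of a standard normal vector in $\R^2$.
They are scaled normal, because $\Pr[1\le R\le2]=e^{-1/2}-e^{-2}>1/8$.
Since $\E\ntwo H^2=km$, we have $\ntwo H\le2\sqrt{km}$ with probability at least $3/4$.
In that case every target satisfies $\ntwo{z-H}\le r$, where $r=\lceil3\sqrt{km}\,\rceil$.

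From the $\Delta_i$, form $r$ small groups of size $2\lfloor k/(4r)\rfloor$ and one large group of size $2\lfloor k/4\rfloor$, all disjoint.
Apply Theorem~\ref{thm:mrss} to each small group with error $1/(r\sqrt m)$ and failure probability $1/(8r)$, and to the large group with error $\eps$ and failure probability $1/8$.
For the large group, \eqref{eq:n} holds when $C$ is large.
For a small group, the right-hand side of \eqref{eq:n} is $O(m\log k)$, while $m\le k^{2/7}$ gives $k/(4r)\ge\sqrt{k/m}/16\ge mk^{1/14}/16$.
As $k\ge C$, condition \eqref{eq:n} again holds when $C$ is large.

With probability at least $1/2$, the bound on $H$ holds and all these applications succeed.
Each application covers all targets in the unit ball at once, so the targets may depend on the sample.
Let each small group approximate $(z-H)/r$, which it does with Euclidean error at most $1/r$.
What remains of $z-H$ has Euclidean norm at most $1$, and the large group approximates it within $\eps$.
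\end{proof}

\subsection{Targets with a single weight}\label{app:corner}

The case $\ell=d_1=c_0=c_1=1$ clarifies two points in the comparison with \cite{CDN23}.
Here the targets are $f(x)=\kappa x$ with $|\kappa|\le1$, and a subnetwork is a sum of some of the $2n_1$ terms $u_k\relu(v_kx)$.

First, the logarithm in the width bound must stay away from zero, which is the purpose of the factor $2$.
For any $C$, the condition $n_1\ge C\log^2(1/\eps)$ allows $n_1=1$ when $\eps$ is close to $1$.
But achieving error below $1$ in the four cases $\kappa,x\in\{-1,1\}$ requires all four sign patterns of $(u_k,v_k)$, and hence $n_1\ge2$.

Second, a comment after Theorem~3.1 in \cite{CDN23} mentions pruned layers with $O(\sqrt{n_1/\log(1/\eps)})$ filters.
That comment is not part of the theorem, and we do not claim it.
Indeed, for $n_1=\Theta(\log^2(1/\eps))$ there are only $o(1/\eps)$ subnetworks of that size, too few to approximate every $\kappa$.
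Our proof gives a different guarantee: by discarding surplus filters in advance, it keeps $O\bigl(d_ic_i\log(2d_ic_ic_{i-1}\ell/\eps)\bigr)$ filters per block, however large $n_i$ is.

\end{document}
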